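\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\sn}[1]{\|#1\|_{\infty}}
\newcommand{\rn}[1]{|\!|\!|#1|\!|\!|_{\infty}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\Ob}{\overline{\Omega}}

\title{A short proof of supnorm consistency for multiple precision matrices with shared support}
\author{Claude}
\date{Autonomous unpublished manuscript}

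\begin{document}
\maketitle

\begin{abstract}
Several populations may have the same conditional independence graph and still differ in the weights of its edges. Bhowal, Paul, Basak and Das proposed the Multiplicative Graphical Lasso (Mglasso) for this setting. Their main theorem gives a unique local minimizer, a supremum norm error bound and support recovery. Its proof combines a primal-dual witness, a matrix power series and Brouwer's fixed point theorem. We give a proof that uses none of these. We minimize the objective over a small box and observe that a Newton step from the minimizer stays in the box. Such a step is a descent direction unless the gradient vanishes, so the gradient vanishes. Uniqueness comes from completing a square, and irrepresentability is not needed. We recover the original constants and probability whenever the heterogeneity constant satisfies an inequality that the original proof uses implicitly. For all remaining values we prove the bound with an explicit bounded factor, and an example shows that this factor cannot be omitted.
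\end{abstract}

\noindent\textbf{Keywords:} Joint estimation; Precision matrices; Graphical lasso; Nonconvex penalty; First-order optimality.

\tableofcontents

\section{Introduction}\label{sec:intro}

The zeros of a Gaussian precision matrix describe the conditional independences among the variables. Entrywise error bounds are therefore especially useful in high dimensions, since they tell us which edges can be detected. For the graphical lasso \citep{friedman}, such bounds were obtained by \citet{ravikumar} through the primal-dual witness method of \citet{wainwright09}. They expand the inverse in a power series, show that a Newton map sends a small box into itself, and apply Brouwer's theorem. \citet{loh} use this fixed point argument for nonconvex penalties, and \citet[Chapter 11]{wainwright19} gives a textbook treatment of the graphical lasso bound. \citet[Lemma B.4]{sun} study an oracle estimator by combining the series with an intermediate point between the estimate and the truth. The witness scheme and Brouwer's theorem remain in use, for example in \citet{xie} and \citet{arenaza}, respectively.

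For several populations, \citet{guo} factor each entry into a shared part and an individual part, while \citet{danaher} couple the populations by fused or group penalties. The Mglasso of \citet{bpbd} uses the factorization, with a quadratic penalty on the individual parts. The resulting objective is not convex. Their main result, Theorem 3.4, shows that once the edge set is identified, the objective has a unique local minimizer near the truth, with an entrywise error of the same form as for the graphical lasso. The only proof known to us is theirs. It estimates the Hessian of the penalty term by term and then follows \citet{ravikumar}.

In this paper we replace the fixed point theorem by one inequality. Let $x$ minimize a differentiable function over a convex set, let $G$ be the gradient at $x$, and let $H$ be positive definite. If $x-H^{-1}G$ belongs to the set, then first-order optimality gives
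\[
0\le\ip{G}{-H^{-1}G},\qquad\text{and hence}\qquad G=0 .
\]
It remains to check that one point lies in a box. An exact identity for the remainder does this without a series, and a completed square replaces the Hessian estimates. The Newton map and the form of the remainder bound come from \citet{ravikumar}. The plan of proving local convexity and bounding the gradient of the penalty comes from \citet{bpbd}. Finding critical points in a convex set preserved by a gradient step is a familiar device in critical point theory; see, for example, \citet{liusun}. Our contribution is the short proof that results from using it here.

Section \ref{sec:model} recalls the estimator. Section \ref{sec:asym} states the results, including a necessary correction to the original statement for large heterogeneity constants (Remark \ref{rem:tau}). The proof of the main theorem is in Section \ref{sec:proofs} of the supplementary material. The last two supplementary sections play no part in that proof. They treat optimality outside the edge set and give the example that forces the correction.

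\section{Multiplicative Graphical Lasso (Mglasso)}\label{sec:model}

\subsection{Problem setup}

For $l=1,\ldots,L$ we observe $n_l$ independent copies $X_{l1},\ldots,X_{ln_l}$ of a centered vector in $\mathbb{R}^p$ with covariance $\Sigma_l^0$ and precision matrix $\Omega_l^0$. Put $S_l=n_l^{-1}\sum_kX_{lk}X_{lk}^T$. The matrices $\Omega^0_l$ have a common support $E$, which contains the diagonal and has at most $d$ entries in a row, with equality in some row. A bar denotes an average over the populations.

The Mglasso writes $\Omega_l=\Theta\odot\Gamma_l$ with $\Theta=\Ob$. Its parameter space thus consists of the tuples $\Omega=(\Omega_1,\ldots,\Omega_L)$ of positive definite matrices in which $\Ob_{ij}=0$ forces $\Omega_{l,ij}=0$ for every $l$. Its objective is
\begin{equation}\label{eq:Q}
Q(\Omega)=\sum_{l=1}^L\{\operatorname{tr}(S_l\Omega_l)-\log\det\Omega_l\}+\lambda\|\Ob\|_1+\mu\sum_{(i,j):\,\Ob_{ij}\ne0}\varphi(\Omega_{1,ij},\ldots,\Omega_{L,ij}),
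\end{equation}
where
\[
\varphi(x)=\sum_{l=1}^L\Big(\frac{x_l}{\bar x}-1\Big)^2=\frac{\|x\|_2^2}{\bar x^2}-L .
\]
Nothing below depends on whether the entrywise norm $\|\cdot\|_1$ includes the diagonal.

\section{Asymptotics}\label{sec:asym}

\subsection{Notations}

We write $\sn{U}=\max_{i,j}|U_{ij}|$, $\rn{U}=\max_i\sum_j|U_{ij}|$ and $\ip{U}{V}=\sum_{i,j}U_{ij}V_{ij}$. Note that $\sn{AUB^T}\le\rn{A}\,\rn{B}\,\sn{U}$. The matrix $U_E$ agrees with $U$ on $E$ and is zero elsewhere, and $\cS_E$ is the space of symmetric matrices that vanish outside $E$. With $\eta_l=\Sigma_l^0\otimes\Sigma_l^0$, define
\[
\sigma_l=\rn{\Sigma_l^0},\quad \kappa_l=\rn{(\eta_{l,EE})^{-1}},\quad
C_1=\min_l\min\Big\{\frac1{3\sigma_l},\frac1{3\sigma_l^3\kappa_l}\Big\},\quad \epsilon=\frac{C_1}{d}.
\]
The first two are $\kappa_{\Sigma_l^0}$ and $\kappa_{\eta_l^0}$ in \citet{bpbd}. On $\cS_E$, the matrix $\eta_{l,EE}$ acts as the positive definite operator
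\[
H_lU=(\Sigma_l^0U\Sigma_l^0)_E,\qquad\text{and}\qquad \sn{H_l^{-1}U}\le\kappa_l\sn{U}.
\]

\subsection{Tail conditions}

The tail conditions $\mathcal{T}(f,v_{l0})$ require, for a function $f$ increasing in both arguments, that
\begin{equation}\label{eq:tail}
\mathbb{P}(|S_{l,ij}-\Sigma^0_{l,ij}|>t)\le 1/f(n_l,t)\quad\text{for all } l,i,j\text{ and }0<t\le t_0:=\min_k 1/v_{k0}.
\end{equation}
Let $n_f(t,u)=\sup\{n:f(n,t)\le u\}$ and $\delta_f(n,u)=\sup\{t:f(n,t)\le u\}$. Fix $\gamma>2$ and $\alpha\in(0,1]$, and put $\delta_l=\delta_f(n_l,p^\gamma)$ and $\delta=\max_l\delta_l$. In our notation, the sample size condition of \citet{bpbd} is
\begin{equation}\label{eq:n}
n_l>n_f(t_l,p^\gamma),\qquad t_l=\min\Big\{\frac{\epsilon}{2(1+8/\alpha)\kappa_l},\,t_0\Big\},\qquad l=1,\ldots,L.
\end{equation}
It gives $\delta_l\le t_l$, and $f(n_l,t)>p^\gamma$ both for $t=t_l$ and for $\delta_l<t<t_l$. Taking a union bound in \eqref{eq:tail} and letting $t$ decrease to $\delta_l$, we get
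\begin{equation}\label{eq:event}
\mathbb{P}(\cA)\ge1-\frac{L}{p^{\gamma-2}},\qquad\text{where }\cA=\{\max_l\sn{W_l}\le\delta\},\quad W_l=S_l-\Sigma_l^0 .
\end{equation}

\subsection{Local strict convexity}

As in the original theorem, the edge set is assumed to have been identified before estimation, so the optimization is over matrices that vanish outside $E$. The estimator is the minimizer of $Q$ over
\[
\cB=\cB_\infty(C_1/d)=\{\Omega\in\cS_E^L:\ \sn{\Omega_l-\Omega_l^0}\le\epsilon\text{ for all }l\};
\]
see equation (24) and Remark 4 of \citet{bpbd}. The next two conditions are their Assumptions 3 and 6.

\begin{assumption}\label{as:eig}
(Bounded eigenvalues) For a constant $L_1>0$, every $\Omega_l^0$ has its spectrum in $(L_1,1/L_1)$.
\end{assumption}

\begin{assumption}\label{as:well}
(Well-behaved precision matrices)
\begin{enumerate}
\item $|\Ob^0_{ij}|>\epsilon+\epsilon^{1/4}$ on $E$.
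\item For a constant $c>0$,
\[
\theta:=\max_l\max_{(i,j)\in E}\frac{|\Omega^0_{l,ij}-\Ob^0_{ij}|}{|\Ob^0_{ij}|}\le\frac{-1+\sqrt{1+2c\delta^{1/4}}}{2},
\]
or equivalently $2\theta(1+\theta)\le c\delta^{1/4}$.
\end{enumerate}
\end{assumption}

\begin{theorem}\label{thm:convex}
(Local strict convexity) Let Assumptions \ref{as:eig} and \ref{as:well}.1 hold, and put $\omega=\epsilon+\max_l\sn{\Omega_l^0}$. Then $Q$ is smooth and strictly convex on $\cB$ whenever
\[
0<\mu<\frac{\epsilon}{2\omega^2(1/L_1+C_1)^2}.
\]
\end{theorem}

\subsection{Main result}

Limits are taken along a sequence of problems in which $L,L_1,c,\alpha,\gamma$ are fixed and $\delta\to0$. All other quantities, including $p,d,\sigma_l$ and $\kappa_l$, may vary.

\begin{theorem}\label{thm:main}
Let \eqref{eq:tail}, \eqref{eq:n} and Assumptions \ref{as:eig} and \ref{as:well} hold, with $\delta=o(1)$. Let $\lambda>0$ and
\begin{equation}\label{eq:pen}
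\mu+\frac\lambda L=\frac8\alpha\,\delta,\qquad
0<\mu<\min\Big\{\frac{\alpha\lambda}{(2-\alpha)L},\ \frac{\epsilon}{16\,\omega^2(1/L_1+C_1)^2}\Big\}.
\end{equation}
Put $\tau=\max\{1,c(\delta/\epsilon)^{1/4}\}$. Then $Q$ has exactly one local minimizer $\hat\Omega$ on $\cB$, and the following hold once $\delta$ is small enough.
\begin{enumerate}
\item On $\cA$, and so with probability at least $1-L/p^{\gamma-2}$,
\[
\sn{\hat\Omega_l-\Omega_l^0}\le r_l:=2\tau\kappa_l\Big(1+\frac8\alpha\Big)\delta,\qquad l=1,\ldots,L.
\]
\item With probability one, every $\hat\Omega_l$ has support exactly $E$.
\end{enumerate}
\end{theorem}

\begin{Remark}\label{rem:tau}
(The factor $\tau$) If $c^4\delta\le\epsilon$, then $\tau=1$ and part 1 is exactly the bound in Theorem 3.4 of \citet{bpbd}. Their proof relies on this inequality: its last step passes from Assumption \ref{as:well}.2 to their condition (A2), which takes $c^4\delta\le r$ for a radius $r\le\epsilon$. Their statement leaves $c$ unspecified. If it is read as allowing every $c$ with no factor $\tau$, it is false; Section \ref{sec:example} gives a Gaussian counterexample.

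The inequality is often automatic. Indeed, the hypotheses give
\begin{equation}\label{eq:basic}
\sigma_l\ge L_1,\qquad \kappa_l\ge L_1^2,\qquad 18L_1^2\,\delta\le\epsilon,\qquad d^2\epsilon\le L_1^{-4}.
\end{equation}
The first two hold because $\rn{\cdot}$ dominates the spectral radius, and the third follows from $\delta_l\le t_l$. For the fourth, some row of $\Ob^0$ has $d$ entries of modulus above $\epsilon^{1/4}$, while its Euclidean norm is at most $1/L_1$. Thus $\tau$ is always bounded, and $\tau=1$ if $c^4\le18L_1^2$. If the $\sigma_l$ and $\kappa_l$ are bounded, then $\epsilon=C_1^2/(d^2\epsilon)\ge C_1^2L_1^4$ stays away from zero, so eventually $\tau=1$ for every $c$.
\end{Remark}

If a preliminary step finds $E$ only with probability at least $1-1/p^{\gamma-2}$, a union bound gives part 1 with probability at least $1-(L+1)/p^{\gamma-2}$, and part 2 holds whenever that step succeeds. This is the unconditional form of the theorem.

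Theorem \ref{thm:main} does not use the following hypothesis of \citet{bpbd}.

\begin{assumption}\label{as:irr}
(Irrepresentability condition) $\rn{\eta_{l,E^cE}(\eta_{l,EE})^{-1}}\le1-\alpha$ for every $l$.
\end{assumption}

Its role is to keep $\hat\Omega$ optimal when entries outside $E$ are allowed to move. The original proof checks strict dual feasibility along the way, working with $\tau=1$ and $\max_lr_l\le\epsilon$. We recover that conclusion too.

\begin{proposition}\label{prop:dual}
In Theorem \ref{thm:main}, suppose also that Assumption \ref{as:irr} holds, $\tau=1$ and $\max_lr_l\le\epsilon$. Then on $\cA$, for small $\delta$, we have $|(S_l-\hat\Omega_l^{-1})_{ij}|<\lambda/L$ for all $l$ and all $(i,j)\notin E$. Moreover, $\hat\Omega$ is a local minimizer of $Q$ on the whole Mglasso parameter space.
\end{proposition}

\subsubsection{Sub-Gaussian distributions}

Suppose the standardized coordinates have a common sub-Gaussian parameter. By Lemma 1 of \citet{ravikumar}, condition \eqref{eq:tail} then holds with $f(n,t)=\frac14\exp(a_0nt^2)$, where $a_0,t_0>0$ depend only on that parameter and on $L_1$. Hence $\delta=\{\log(4p^\gamma)/(a_0n)\}^{1/2}$ with $n=\min_ln_l$, and Remark \ref{rem:tau} yields the following.

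\begin{corollary}
For sub-Gaussian populations satisfying the hypotheses of Theorem \ref{thm:main}, with $\sigma_l$ and $\kappa_l$ bounded and $(\log p)/n$ small enough,
\[
\sn{\hat\Omega_l-\Omega_l^0}\le2\kappa_l\Big(1+\frac8\alpha\Big)\sqrt{\frac{\log(4p^\gamma)}{a_0n}},\qquad l=1,\ldots,L,
\]
with probability at least $1-L/p^{\gamma-2}$.
\end{corollary}

\section{Conclusion}

The estimating equation of the Mglasso is a gradient equation. For this reason a box preserved by the Newton map contains a solution, namely the minimizer of the objective over the box. Together with two algebraic identities, this proves the consistency theorem. The step that replaces Brouwer's theorem needs neither convexity of the objective nor a contraction estimate, so it is available for other smooth objectives whose Newton map preserves a compact convex set. Like the original result, ours concerns a local minimizer after the edge set has been identified. It does not address the convergence of an algorithm to that minimizer.

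\bigskip
\begin{center}
{\large\bf SUPPLEMENTARY MATERIAL}
\end{center}

\subsection{Proof of the theorems and relevant lemmas}\label{sec:proofs}

Throughout, $\Delta_l=\Omega_l-\Omega_l^0$.

\subsubsection{Proof of theorems}

\begin{proof}[Proof of Theorem \ref{thm:convex}]
On $\cB$ we have $\rn{\Delta_l}\le C_1$ and $\rn{\Sigma_l^0\Delta_l}\le1/3$. These norms bound the spectral radii. Together with Assumptions \ref{as:eig} and \ref{as:well}.1, this gives
\begin{equation}\label{eq:ball}
\tfrac23\Omega_l^0\preceq\Omega_l\preceq(1/L_1+C_1)I,\qquad |\Ob_{ij}|>\epsilon^{1/4}\ \text{ on }E.
\end{equation}
So $Q$ is smooth on $\cB$, and its $\ell_1$ term is linear there.

Let $x=(\Omega_{l,ij})_l$, with $(i,j)\in E$, move along a line with velocity $u$. Put $g=x/\bar x$ and $\beta=\bar u/\bar x$. Differentiating $\bar xg=x$ twice gives $g''=-2\beta g'$. Since $\varphi=\|g\|_2^2-L$,
\[
\varphi''=2\|g'-\beta g\|_2^2-2\beta^2\|g\|_2^2\ \ge\ -\frac{2\bar u^2\|x\|_2^2}{\bar x^4}\ \ge\ -\frac{2\omega^2}{\epsilon}\|u\|_2^2 .
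\]
In a direction $(U_l)\in\cS_E^L$, the $l$th likelihood term has second derivative $\operatorname{tr}(\Omega_l^{-1}U_l\Omega_l^{-1}U_l)\ge(1/L_1+C_1)^{-2}\ip{U_l}{U_l}$. Summing, the second derivative of $Q$ is at least
\[
\{(1/L_1+C_1)^{-2}-2\mu\omega^2/\epsilon\}\sum_l\ip{U_l}{U_l},
\]
which is positive in every nonzero direction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The set $\cB$ is compact and convex, so Theorem \ref{thm:convex} gives existence and uniqueness. Since $\theta\to0$ and $\epsilon$ is bounded by \eqref{eq:basic}, eventually $|\Omega^0_{l,ij}|>(1-\theta)(\epsilon+\epsilon^{1/4})>\epsilon$ on $E$. Every member of $\cB$ then has support $E$, which proves part 2.

For part 1, work on $\cA$ and consider the smaller box
\[
\cK=\{\Omega\in\cS_E^L:\ \sn{\Delta_l}\le\rho_l\text{ for all }l\},\qquad\rho_l=\min\{r_l,\epsilon\}.
\]
Let $G_l\in\cS_E$ be the gradient of $Q$ with respect to $\Omega_l\in\cS_E$.

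\begin{lemma}\label{lem:step}
(The Newton step stays in the box) For small $\delta$, at every point of $\cK$ and for every $l$ with $r_l\le\epsilon$,
\[
\sn{\Delta_l-H_l^{-1}G_l}<r_l .
\]
\end{lemma}

Let $\Omega$ minimize $Q$ over $\cK$. As $\cK$ is a product of convex sets, for each $l$ we have
\begin{equation}\label{eq:vi}
\ip{G_l}{U-\Delta_l}\ge0\qquad\text{for all }U\in\cS_E\text{ with }\sn{U}\le\rho_l .
\end{equation}
If $r_l\le\epsilon$, the lemma lets us take $U=\Delta_l-H_l^{-1}G_l$. This gives $\ip{G_l}{H_l^{-1}G_l}\le0$, so $G_l=0$. If $r_l>\epsilon$, then $\rho_l=\epsilon$. In both cases \eqref{eq:vi} holds for all $U\in\cS_E$ with $\sn{U}\le\epsilon$. By convexity, $\Omega$ minimizes $Q$ over $\cB$. Hence $\hat\Omega=\Omega\in\cK$, which is part 1.
\end{proof}

\subsubsection{Proof of relevant lemmas}

\begin{proof}[Proof of Lemma \ref{lem:step}]
Put $q_k=d\sigma_k\rho_k$ and $\rho=\max_k\rho_k$. By \eqref{eq:basic} and the definition of $\epsilon$, for every $k$,
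\begin{equation}\label{eq:small}
q_k^3\le(d^2\epsilon)(d\sigma_k^3\epsilon)\,r_k\le\frac{r_k}{3L_1^4\kappa_k}=O(\delta).
\end{equation}
Thus $q_k\to0$, and $\rho\to0$ because $\sigma_k\ge L_1$.

Define $R_l=\Omega_l^{-1}-\Sigma_l^0+\Sigma_l^0\Delta_l\Sigma_l^0$. Differentiating \eqref{eq:Q} gives
\begin{equation}\label{eq:grad}
G_l=H_l\Delta_l+(W_l-R_l)_E+\frac\lambda LZ+\mu M_l,
\end{equation}
where $\sn{Z}\le1$, and $M_l\in\cS_E$ has entries $\partial_l\varphi(x)$ at $x=(\Omega_{k,ij})_k$.

\emph{The remainder.} Substituting the definition of $R_l$ into $\Omega_l^{-1}=\Sigma_l^0-\Sigma_l^0\Delta_l\Omega_l^{-1}$ gives
\[
R_l=\Sigma_l^0\Delta_l\,(\Sigma_l^0\Delta_l\Sigma_l^0-R_l),\qquad\text{so}\qquad\sn{R_l}\le q_l(\sigma_l^2r_l+\sn{R_l}).
\]
Since $q_l\sigma_l^2\kappa_l\le1/3$, we get $\kappa_l\sn{R_l}\le r_l/\{3(1-q_l)\}=(1/3+o(1))r_l$.

\emph{The penalty.} Put $y_k=x_k/\bar x-1$ and $w=\max_k|y_k|$. Then
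\begin{equation}\label{eq:M}
\partial_l\varphi(x)=\frac2{\bar x}\Big(y_l-\frac1L\sum_ky_k^2\Big),\qquad\text{so}\qquad|\partial_l\varphi(x)|\le\frac{2w}{|\bar x|}(1+w).
\end{equation}
Once $\theta\le1$, we have $w|\bar x|\le\theta|\Ob^0_{ij}|+2\rho\le\theta|\bar x|+3\rho$. Also $|\bar x|>\epsilon^{1/4}\ge\rho^{1/4}$ and $2\theta\le c\delta^{1/4}\le\tau\epsilon^{1/4}$. Therefore
\begin{equation}\label{eq:Mbound}
\sn{M_l}\le(\tau+6\rho^{1/2})(1+\theta+3\rho^{3/4})=\tau+o(1).
\end{equation}

Finally, $\tau\kappa_l(\delta+\lambda/L+\mu)=r_l/2$. Hence, uniformly on $\cK$, equation \eqref{eq:grad} gives
\[
\sn{\Delta_l-H_l^{-1}G_l}\le\kappa_l\Big(\sn{R_l}+\delta+\frac\lambda L+\mu\sn{M_l}\Big)\le\Big(\frac13+\frac12+o(1)\Big)r_l<r_l.\qedhere
\]
\end{proof}

This completes the proof of the main theorem.

\subsection{Optimality outside the edge set}\label{sec:dual}

Drop the index $l$ and write $\Sigma=\Sigma^0$. Assumption \ref{as:irr} says that every $U$ vanishing outside $E$, symmetric or not, satisfies
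\begin{equation}\label{eq:irr}
\sn{(\Sigma U\Sigma)_{E^c}}\le(1-\alpha)\sn{(\Sigma U\Sigma)_E}.
\end{equation}
Since $U=\Omega^0(\Sigma U\Sigma)\Omega^0$, it implies
\begin{equation}\label{eq:kappa}
\kappa\le\rn{\Omega^0}^2 .
\end{equation}

\begin{proof}[Proof of Proposition \ref{prop:dual}]
We first sharpen the remainder bound at $\hat\Omega$ to $\sn{R}=o(\delta)$. We have $R=(\Delta\Sigma)^T\hat\Omega^{-1}(\Delta\Sigma)$, and each column of $\Delta\Sigma$ has Euclidean norm at most $\sqrt d\,\sigma r$. By \eqref{eq:ball}, $\sn{R}=O(d\sigma^2r^2)=O(d\sigma^2\kappa r)\,\delta$.

Suppose that $d\sigma^2\kappa r$ stays away from zero along a subsequence. Since $d\sigma^3\kappa r\le1/3$, the quantity $\sigma$ is bounded there, and so $1/(dr)=O(\kappa)$. Then \eqref{eq:basic} gives $d=O(\kappa)$, and \eqref{eq:small} gives $\kappa\to\infty$. We now approximate the inverse by a polynomial, as in \citet{demko}. Given $\zeta>0$, fix a polynomial $P$ with $|P(t)-1/t|\le\zeta$ on $[L_1,1/L_1]$. The rows of $\Omega^0-P(\Sigma)$ have Euclidean norm at most $\zeta$. Summing over the support of a row of $\Omega^0$ and using \eqref{eq:kappa},
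\[
\sqrt\kappa\le\rn{\Omega^0}\le\rn{P(\Sigma)}+\zeta\sqrt d=O(1)+\zeta\sqrt d .
\]
For small $\zeta$ this contradicts $d=O(\kappa)$ and $\kappa\to\infty$. Hence $\sn{R}=o(\delta)$.

The proof of Theorem \ref{thm:main} showed that $G=0$ at $\hat\Omega$. By \eqref{eq:grad} and \eqref{eq:Mbound}, $\sn{H\Delta}\le(1+8/\alpha+o(1))\delta$. As $S-\hat\Omega^{-1}=W-R+\Sigma\Delta\Sigma$, inequality \eqref{eq:irr} gives
\[
\sn{(S-\hat\Omega^{-1})_{E^c}}\le\{1+(1-\alpha)(1+8/\alpha)+o(1)\}\delta=\{8/\alpha-6-\alpha+o(1)\}\delta .
\]
This is below $\lambda/L=8\delta/\alpha-\mu$, because \eqref{eq:pen} implies $\mu<4\delta$.

By Lemma \ref{lem:step}, $\hat\Omega$ is interior to $\cB$ in $\cS_E^L$. So a nearby tuple $\Omega$ in the parameter space has $\Omega_E\in\cB$. By continuity of the gradient, passing from $\Omega_E$ to $\Omega$ lowers the likelihood terms by at most $(\lambda/L)\sum\|x\|_1$. Here the sum runs over the nonzero vectors $x=(\Omega_{l,ij})_l$ with $(i,j)\notin E$. Each such $x$ adds $\lambda|\bar x|+\mu\varphi(x)$ to the penalty. If no two of its coordinates have opposite signs, then $\lambda|\bar x|=(\lambda/L)\|x\|_1$. Otherwise some $x_l/\bar x$ is negative, and $\mu\varphi(x)>\mu\ge(\lambda/L)\|x\|_1$ for small $x$. Thus $Q(\Omega)\ge Q(\Omega_E)\ge Q(\hat\Omega)$.
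\end{proof}

\subsection{An example with a large heterogeneity constant}\label{sec:example}

We construct Gaussian models with $L=2$, $L_1=1/5$, $\alpha=1/2$ and $n_1=n_2=p$. They satisfy Assumption \ref{as:irr} and all hypotheses of Theorem \ref{thm:main}. Nevertheless, the bound in part 1 without the factor $\tau$ fails on all of $\cA$.

\emph{The models.} Take the rooted tree of depth $h\to\infty$ in which each vertex above the last level has $16$ children. Its adjacency matrix $N$ has spectral norm at most $2\sqrt{16}=8$. Let $D$ be its degree matrix. The matrix with entries $10^{-\operatorname{dist}(i,j)}$ has inverse
\[
T=\tfrac{100}{99}\{I-N/10+(D-I)/100\},
\]
and its largest row sum $\sigma$ is at least $1.6^h$. The spectrum of $T$ lies in $(1/5,5)$, and $\rn{T}<3$. Put $s=\sigma^{-3}$. Let $\Omega_l^0$ be block diagonal with three blocks: $T$, an identity matrix, and
\[
\begin{pmatrix}1&x_l^0\\x_l^0&1\end{pmatrix},\qquad x_1^0=s^{1/4}(1+200s^{1/4}),\quad x_2^0=s^{1/4}(1-200s^{1/4}).
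\]
For large $h$ we have $d=18$ and $\sigma_l=\sigma$, and Assumption \ref{as:eig} holds.

\emph{Irrepresentability.} We use the standard path factorization for trees. Let $Y$ be the inverse of a matrix near $\Omega_l^0$, symmetric or not, that vanishes outside $E$. Entries of $Y$ between different components are zero. If $k$ separates $i$ from $j$ in the tree, then $Y_{ij}=Y_{ik}Y_{kj}/Y_{kk}$. Indeed, the Schur complement of $Y_{kk}$ is the inverse of the matrix obtained by deleting vertex $k$ from $Y^{-1}$. So at distance $m\ge2$, the entry $Y_{ij}$ is a product of $m$ edge entries divided by $m-1$ diagonal entries. Differentiating at $\Omega_l^0$ in the direction $U$ gives \eqref{eq:irr}, since $m10^{1-m}+(m-1)10^{-m}<1/2$. By \eqref{eq:basic} and \eqref{eq:kappa}, $1/25\le\kappa_l\le9$. Hence $s/486\le\epsilon\le s/2$, and Assumption \ref{as:well}.1 holds for large $h$.

\emph{The remaining hypotheses.} Choose $n_1=n_2=p$ so that $\delta/s$ tends to a small constant $a>0$. The identity block makes up the dimension, which is possible because $p\gg s^{-2}\ge16^h$. Take $\mu=\delta$ and $\lambda/L=15\delta$. If $a$ is small enough, then \eqref{eq:n} and \eqref{eq:pen} hold and $306\delta<\epsilon$. Since $\theta=200s^{1/4}$, Assumption \ref{as:well}.2 holds with $c=600a^{-1/4}$.

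\emph{Failure of the bound.} Suppose that $\cA$ occurs and $\sn{\hat\Omega_l-\Omega_l^0}\le2\kappa_l(1+8/\alpha)\delta\le306\delta$ for both $l$. Then $\hat\Omega$ is interior to $\cB$, so $G_1=0$. Let $(i,j)$ be the edge in the $2\times2$ block. That block tends to the identity, so $|(\hat\Omega_1^{-1}-\Sigma_1^0)_{ij}|\le(306+o(1))\delta$. Therefore
\[
\delta|M_{1,ij}|\le\lambda/L+|(S_1-\hat\Omega_1^{-1})_{ij}|\le(322+o(1))\delta .
\]
But in \eqref{eq:M} we have $\bar x\sim s^{1/4}$ and $y_1=-y_2\sim200s^{1/4}$, so $M_{1,ij}\to400$. This is a contradiction for large $h$.

\end{document}
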